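# A SHORT PROOF FOR COMMUNITY DETECTION FROM LOW-RANK EXCITATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the guarantee of Wai, Segarra, Ozdaglar, Scaglione and Jadbabaie for detecting the communities of an unknown graph from the outputs of a low-pass filter with low-rank input. We give a short proof that invokes no subspace perturbation theorem. The square root of the $K$-means cost is a distance between subspaces, and this distance can be evaluated one basis vector at a time. The guarantee then follows from the triangle inequality and two estimates on a single vector. The argument also lowers the constant from $\sqrt{8K}$ to $2\sqrt K$, and an example shows that no constant below $2\sqrt{K-1}$ is valid.

***Index Terms*—** graph signal processing, graph filter, community detection, spectral clustering, chordal distance

## 1. INTRODUCTION

Graph signal processing describes linear dynamics on a network as filters built from a matrix of the graph [1]. When the inputs to such a filter are rich enough, its outputs can be used to identify the graph [2]. Low-rank inputs generally rule this out, yet Wai et al. [3] showed that the *communities* may remain accessible. Their main theorem bounds the loss incurred by running spectral clustering on the output covariance in place of the unknown Laplacian.

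The proof in [3] follows Boutsidis et al. [4]. It bounds the loss by the Frobenius norm of a difference of projectors, and then passes to the spectral norm. This leaves two worst-case angles between subspaces to be controlled. The first is handled through range-space identities, a lemma from [5] and the inversion of a Gram matrix. The second takes a projector identity from [6], Weyl's inequality and the Davis–Kahan theorem [7]. The journal version [8] keeps this route, as does a related result on equitable partitions [9], and we know of no simpler published proof. A bound on the first angle can also be imported from the analysis of subspace iteration [10], but this only moves the work elsewhere.

In this paper, we show that the worst-case angles are not needed. As observed by Bach and Jordan [11], the $K$-means cost of an orthonormal embedding is the squared *chordal distance* [12] between two subspaces. The squared distance is a sum over any orthonormal basis of either subspace. We take the basis to be the leading eigenvectors of the noiseless covariance, since each of them is both a filter output and an approximate eigenvector of the sample covariance. The two estimates required on such a vector are classical: one step of the power method [6], and the residual bound for an approximate eigenvector [13] (see [14] for a matrix form). Each is proved here in a few lines. The comparison of two partitions through $K$-means optimality is taken from [4].

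Our contributions are the reduction to a single vector, which gives a self-contained proof of the full theorem (Section 6), and the smaller, nearly optimal constant that comes with it.

**Notation.** For a matrix $M$ with $N$ columns, $M_K$ and $M_{N-K}$ collect the first $K$ and the last $N-K$ columns. Vectors are split in the same way. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $e_i$ for the $i$th coordinate vector. The eigenvalues of a symmetric matrix $M$ are $\beta_1(M)\ge\beta_2(M)\ge\cdots$.

## 2. GRAPH FILTERS AND SPECTRAL CLUSTERING

We recall the setting of [3].

**Graph filters.** Let $S=V\Lambda V^\top$ be the Laplacian of an undirected graph on the nodes $\{1,\dots,N\}$, with $V$ orthogonal and the eigenvalues in ascending order. A graph filter is a polynomial in $S$, so that

$$\mathcal H(S)=V\,{\rm diag}(\tilde h)\,V^\top , \tag{1}$$

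where $\tilde h\in\mathbb R^N$ is its frequency response.

**Low-pass filters.** The filter is called *low-pass and $(K,\eta)$-separable* if

$$\tilde h_1\ge\dots\ge\tilde h_N\ge0,\qquad \tilde h_{K+1}/\tilde h_K\le\eta<1 . \tag{2}$$

In particular, $\tilde h_K>0$.

**Spectral clustering.** Let $\mathcal C=(\mathcal C_1,\dots,\mathcal C_K)$ be a partition of the nodes into nonempty sets.¹ For a matrix $W\in\mathbb R^{N\times K}$ with orthonormal columns, the $K$-means cost of its rows is

$$J(\mathcal C;W):=\sum_{k=1}^K\sum_{j\in\mathcal C_k}\Big\|[W]_{j,:}-\frac1{|\mathcal C_k|}\sum_{q\in\mathcal C_k}[W]_{q,:}\Big\|_2^2 . \tag{3}$$

When $S$ is known, spectral clustering minimizes $F(\mathcal C):=J(\mathcal C;V_K)$. The minimum is denoted by $F^\star$.

¹ Allowing empty sets does not change the minimizers of (3). The matrix $W$ has at least $K$ distinct rows. With fewer than $K$ nonempty sets, some row therefore differs from its mean, and placing it in a set of its own lowers the cost.

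## 3. DETECTING COMMUNITIES FROM FILTER OUTPUTS

The observations are $y^t=\mathcal H(S)z^t+w^t$ for $t=1,\dots,T$. Here $w^t$ is Gaussian noise, and the zero-mean input $z^t$ has covariance $BB^\top$, where $B\in\mathbb R^{N\times R}$ and $K\le R<N$. The noiseless covariance, the sample covariance and their difference are

$$C_x=\mathcal H(S)BB^\top\mathcal H(S)^\top,\qquad \hat C_y=\frac1T\sum_{t=1}^Ty^t(y^t)^\top,\qquad \Delta=\hat C_y-C_x . \tag{4}$$

### 3.1. The algorithm

**Algorithm 1** (Wai et al. [3]).

1. **Input:** the signals $y^1,\dots,y^T$ and the number $K$.
2. Form $\hat C_y$.
3. Compute an orthogonal matrix $\hat P$ of eigenvectors of $\hat C_y$, ordered by decreasing eigenvalue.
4. Apply $K$-means to the rows of $\hat P_K$.
5. **Output:** the resulting partition $\hat{\mathcal C}$.

### 3.2. Performance guarantee

Let $\mathcal H(S)B=P\Sigma Q^\top$ be a singular value decomposition with $\sigma_1\ge\sigma_2\ge\cdots$. For $i\le K$, the $i$th column $p_i$ of $P$ satisfies

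$$\sigma_ip_i=\mathcal H(S)BQ_Ke_i,\qquad \sigma_i^2p_i=C_xp_i=\hat C_yp_i-\Delta p_i . \tag{5}$$

**Theorem 1** ([3, Theorem 1], with a smaller constant). *Suppose that:*

1. *$\mathcal H(S)$ is low-pass and $(K,\eta)$-separable,*
2. *$\hat{\mathcal C}$ minimizes $J(\,\cdot\,;\hat P_K)$,*
3. *${\rm rank}\big(V_K\,{\rm diag}(\tilde h_1,\dots,\tilde h_K)V_K^\top BQ_K\big)=K$,*
4. *$\sigma_K>0$,*
5. *$\|\Delta\|_2+\delta\le\beta_K(C_x)-\beta_{K+1}(C_x)$ for some $\delta>0$.*

*Then*

$$\sqrt{F(\hat{\mathcal C})}-\sqrt{F^\star}\le2\sqrt K\left(\sqrt{\frac{\gamma^2}{1+\gamma^2}}+\frac{\|\Delta\|_2}{\delta}\right), \tag{6}$$

*where $\gamma:=\max_{i\le K}\|V_{N-K}^\top p_i\|_2/\|V_K^\top p_i\|_2$ is well defined and satisfies*

$$\gamma\le\eta\,\|V_{N-K}^\top BQ_K\|_2\,\|(V_K^\top BQ_K)^{-1}\|_2 . \tag{7}$$

The proof is given in Section 6.

The hypotheses and the bound (7) are those of [3], where (6) appears with $\sqrt{8K}$ in place of $2\sqrt K$. The statement in [3] specifies $\gamma$ only through (7). The value used in its proof [3, Eq. (30)] equals, by (1) and (5), the spectral norm of $V_{N-K}^\top P_K(V_K^\top P_K)^{-1}$. This matrix maps $V_K^\top p_i$ to $V_{N-K}^\top p_i$, so our $\gamma$ is no larger. As the right-hand side of (6) increases with $\gamma$, Theorem 1 implies the original result under either reading.

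The proof also covers the extension in [8], where $\hat{\mathcal C}$ is only $(1+\epsilon)$-optimal and $\tilde h$ need not be monotone or nonnegative. In the second line of (11), multiply $d(X^\star,\hat P_K)$ by $\sqrt{1+\epsilon}$. In Section 6.1, replace $\tilde h_K$ by $\min_{j\le K}|\tilde h_j|$ and $\tilde h_{K+1}$ by $\max_{j>K}|\tilde h_j|$. This bounds $\sqrt{F(\hat{\mathcal C})}-\sqrt{(1+\epsilon)F^\star}$ with the constant $(1+\sqrt{1+\epsilon})\sqrt K$, compared with $(2+\epsilon)\sqrt{2K}$ in [8].

## 4. A NEARLY TIGHT EXAMPLE

This section, which the proof does not use, shows that $2\sqrt K$ in (6) cannot be replaced by a number below $2\sqrt{K-1}$. Fix $K\ge2$ and $\tau\in(1/2,1)$. Let $n\to\infty$ and put $\kappa:=\sqrt{2K/n}$.

Take $K$ disjoint cliques of $n$ nodes each, and let the columns of $X$ be their indicator vectors divided by $\sqrt n$. Choose $\mathcal H(S)=I-S/n=XX^\top$ and $B=X$. Then Conditions 1, 3 and 4 hold, $C_x=XX^\top$, and $\gamma=F^\star=0$.

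Form a second partition $\mathcal C'$, with corresponding matrix $X'$, by having every clique pass one node to every other clique. With $E:=X'-X$ and $M:=I-\mathbf 1\mathbf 1^\top/K$, counting nodes gives

$$X^\top E=-\tfrac12\kappa^2M,\qquad E^\top E=\kappa^2M,\qquad F(\mathcal C')=K-\|X^\top X'\|_{\rm F}^2=(K-1)\big(\kappa^2-\tfrac14\kappa^4\big).$$

Theorem 1 applies to every realization of the observations, so let these be the $K$ columns of $\sqrt K\,Y$, where $Y:=X+\tau E$. Then $\hat C_y=YY^\top$ and, in spectral norm,

$$\Delta=\tau(XE_\perp^\top+E_\perp X^\top)+O(\kappa^2),\qquad E_\perp:=(I-XX^\top)E=E+O(\kappa^2).$$

Since $X^\top E_\perp=0$, we get $\|\Delta\|_2=\tau\kappa+O(\kappa^2)$. Condition 5 thus holds with $\delta=1-\|\Delta\|_2\to1$.

For large $n$, exact $K$-means returns $\mathcal C'$. Indeed, up to an orthogonal factor that does not affect (3), $\hat P_K=Y(Y^\top Y)^{-1/2}$, and $Y^\top Y=I+O(1/n)$. Up to $O(1/n)$, the row of $\sqrt n\hat P_K$ is therefore $e_k$ for an unmoved node of clique $k$, and $(1-\tau)e_k+\tau e_\ell$ for a node moved from $k$ to $\ell$. Only $K(K-1)$ nodes move, so the optimal cost of these rows is $O(1)$. An optimal partition must then have one of its $K$ means within $O(n^{-1/2})$ of each $e_k$. It assigns every row to a nearest mean, and so equals $\mathcal C'$ because $\tau>1/2$. Consequently,

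$$\frac{\sqrt{F(\hat{\mathcal C})}-\sqrt{F^\star}}{\|\Delta\|_2/\delta}\longrightarrow\frac{\sqrt{K-1}}{\tau},$$

and letting $\tau\downarrow1/2$ proves the claim.

**Conclusions.** We gave an elementary proof of the guarantee in [3]. Measuring all errors in the distance defined by the $K$-means cost reduces both the sketching error and the sampling error to estimates on one vector. The resulting constant is within a factor $\sqrt{K/(K-1)}$ of the best possible.

## 6. PROOF OF THEOREM 1

For $U,W\in\mathbb R^{N\times K}$ with orthonormal columns, define the chordal distance

$$d(U,W):=\tfrac1{\sqrt2}\,\|UU^\top-WW^\top\|_{\rm F}. \tag{8}$$

It is symmetric and inherits the triangle inequality from the Frobenius norm. Expanding the square and applying Pythagoras' theorem gives

$$d(U,W)^2=K-\|U^\top W\|_{\rm F}^2=\|W-UU^\top W\|_{\rm F}^2 . \tag{9}$$

Represent a partition $\mathcal C$ by the matrix $X$ whose $k$th column is the indicator vector of $\mathcal C_k$ divided by $\sqrt{|\mathcal C_k|}$. These columns are orthonormal, and $XX^\top W$ replaces each row of $W$ by the mean over its community. Hence (9) gives

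$$J(\mathcal C;W)=d(X,W)^2 . \tag{10}$$

Let $\hat X$ represent $\hat{\mathcal C}$, and let $X^\star$ represent a minimizer of $F$. Using Condition 2 in the second line and the triangle inequality in the others,

$$\begin{aligned}
\sqrt{F(\hat{\mathcal C})}=d(\hat X,V_K)&\le d(\hat X,\hat P_K)+d(\hat P_K,V_K)\\
&\le d(X^\star,\hat P_K)+d(\hat P_K,V_K)\\
&\le d(X^\star,V_K)+2\,d(\hat P_K,V_K)\\
&\le\sqrt{F^\star}+2\,d(V_K,P_K)+2\,d(\hat P_K,P_K).
\end{aligned} \tag{11}$$

By (9), the last two distances split over the columns of $P_K$:

$$d(V_K,P_K)^2=\sum_{i=1}^K\|V_{N-K}^\top p_i\|_2^2,\qquad d(\hat P_K,P_K)^2=\sum_{i=1}^K\|\hat P_{N-K}^\top p_i\|_2^2 . \tag{12}$$

The summands are bounded by the following propositions, one for each equation in (5).

**Proposition 1.** *Under Conditions 1 and 3, $\gamma$ is well defined and satisfies (7). Moreover, $\|V_{N-K}^\top p_i\|_2^2\le\gamma^2/(1+\gamma^2)$ for all $i\le K$.*

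**Proposition 2.** *Under Condition 5, $\|\hat P_{N-K}^\top p_i\|_2\le\|\Delta\|_2/\delta$ for all $i\le K$.*

Substituting these bounds into (12), and then into (11), yields (6). ∎

### 6.1. Proof of Proposition 1

By Condition 3, the $K\times K$ matrix $V_K^\top BQ_K$ is invertible. By (1), the first equation in (5) reads $\sigma_iV^\top p_i={\rm diag}(\tilde h)V^\top BQ_Ke_i$. Taking its last $N-K$ and its first $K$ coordinates, and using (2),

$$\begin{aligned}
\sigma_i\|V_{N-K}^\top p_i\|_2&\le\tilde h_{K+1}\|V_{N-K}^\top BQ_Ke_i\|_2\le\tilde h_{K+1}\|V_{N-K}^\top BQ_K\|_2,\\
\sigma_i\|V_K^\top p_i\|_2&\ge\tilde h_K\|V_K^\top BQ_Ke_i\|_2\ge\tilde h_K\big/\|(V_K^\top BQ_K)^{-1}\|_2>0 .
\end{aligned}$$

Dividing the first line by the second gives (7). Since $p_i$ is a unit vector, $s:=\|V_{N-K}^\top p_i\|_2$ satisfies $s^2\le\gamma^2(1-s^2)$, that is, $s^2\le\gamma^2/(1+\gamma^2)$. ∎

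### 6.2. Proof of Proposition 2

The span of the first $K+1$ columns of $\hat P$ contains a unit vector $u$ orthogonal to $p_1,\dots,p_K$. As in the usual proof of Weyl's inequality,

$$\beta_{K+1}(\hat C_y)\le u^\top\hat C_yu\le\beta_{K+1}(C_x)+\|\Delta\|_2\le\sigma_i^2-\delta ,$$

where the last step uses Condition 5 and $\beta_K(C_x)=\sigma_K^2\le\sigma_i^2$.

Put $r:=\|\hat P_{N-K}^\top p_i\|_2$ and multiply the second equation in (5) by $\hat P_{N-K}^\top$. The columns of $\hat P_{N-K}$ are eigenvectors of $\hat C_y$ with eigenvalues in $[0,\sigma_i^2-\delta]$, so taking norms gives

$$\sigma_i^2\,r\le(\sigma_i^2-\delta)\,r+\|\Delta\|_2 .$$

Hence $r\le\|\Delta\|_2/\delta$. ∎
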